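# On Approximating 0/1 Knapsack Polytopes with Few Coefficients on the Unit Items

Claude

*Autonomous unpublished manuscript*

## Abstract

In a 0/1 knapsack with capacity $b$, let class $k$ consist of the items with weight in $(\frac{b}{k+1},\frac bk]$. Let $P^k$ denote the polytope of a knapsack whose items have weight 1 or belong to class $k$. Weismantel described $P^1$ and $P^2$ by inequalities in which the items of weight 1 have a single nonzero coefficient. He asked whether descriptions for two classes $u,v$ lead to a description of the polytope $P^{u,v}$ in which both classes occur.

We determine, up to constant factors, the worst-case relative gap left by *all* valid inequalities with at most $s$ distinct nonzero coefficients on the items of weight 1. The other coefficients are unrestricted.

(a) For $P^k$ with $k\ge3$ the gap is $\Theta(\min\{s,\log k\}/(ks^2))$.

(b) For $P^{u,v}$ with fixed $u<v$, $u+v\ge5$, and at most $m\ge 8s$ items of weight 1, the gap is $\Theta(\min\{s,\log(m/s)\}/s^2)$. This is also the worst case over all knapsack polytopes.

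In the instances for (b), either class without the other is described by the variable bounds and one cardinality constraint.

**Keywords:** approximate description, facets, integrality gap, knapsack polytope, reduction principle

## 1 Introduction and Notation

Complete linear descriptions of 0/1 knapsack polytopes are known only for special weights; see the survey [H20]. Weismantel [We94, Theorem 2.5 and Corollary 2.6] gave such descriptions for $P^1$ and $P^2$ and extracted from them a reduction principle for general knapsacks. Separation of the resulting weight inequalities was studied further in [KL10] and [DLZ21]. The description of $P^1$ was extended to light items of any common weight in [BJ25].

All inequalities in [We94] treat the items of weight 1, the *unit items*, in the same way. A subset of them receives one common coefficient and the rest receive zero. The work goes into the coefficients of the other items. We ask how far this pattern can be carried if the other coefficients are chosen in the best possible way, and what is gained by allowing several values on the unit items.

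The *levels* of an inequality are its distinct nonzero coefficients on the unit items. For a knapsack polytope $P$ and $s\ge1$, let $Q_s(P)$ be the set of points that satisfy every valid inequality with at most $s$ levels. Put
$$\operatorname{gap}_s(P)=\min\{\varepsilon\ge0 \mid Q_s(P)\subseteq(1+\varepsilon)P\}.$$
Thus $1+\operatorname{gap}_s(P)$ is the integrality gap of $Q_s(P)$ for nonnegative objectives. The worst-case values are as follows.

| Polytopes | Worst-case $\operatorname{gap}_s$ | Reference |
|---|---|---|
| $P^1$, $P^2$ | $0$ | [We94] |
| $P^k$, $k\ge3$ | $\Theta\big(\min\{s,\log k\}/(ks^2)\big)$ | Theorem 4.2 |
| $P^{u,v}$ with $u<v$ fixed, $u+v\ge5$, at most $m\ge8s$ unit items | $\Theta\big(\min\{s,\log(m/s)\}/s^2\big)$ | Theorem 3.3 |
| all knapsack polytopes with at most $m\ge8s$ unit items | $\Theta\big(\min\{s,\log(m/s)\}/s^2\big)$ | Theorem 3.3 |

In particular, every extension of the reduction principle that keeps one level leaves a constant gap on $P^3$.

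The table also bears on the question about $P^{u,v}$ in the Conclusions of [We94]. With no bound on the number of unit items, accuracy $\varepsilon$ takes one level for $P^2$, $\Theta(\varepsilon^{-1/2})$ levels for $P^3$, and $\Theta(\varepsilon^{-1})$ levels for $P^{2,3}$. So two classes together are strictly harder to approximate than any single class.

The closest earlier work is by Faenza and Sanità [FS15]. They show that every down-monotone polytope in $\mathbb R^d$ is $\varepsilon$-approximated by inequalities with $O(\varepsilon^{-1}\log(d/\varepsilon))$ distinct coefficients. They also show that knapsack polytopes may need superpolynomially many inequalities. Bienstock and McClosky [BM12] prove a lower bound on the magnitude of the integer coefficients that are needed. Neither lower bound concerns the number of distinct coefficients, and we know of no earlier lower bound on this number that grows with $1/\varepsilon$. Our lower bounds apply to it, since an inequality with $s$ distinct coefficients has at most $s$ levels.

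Several ingredients have precedents.

- Sums of three random variables with given marginals need not have a least element in convex order [BJW14]. Section 2 uses a quantitative form of this phenomenon, together with the digit encoding familiar from subset sum reductions.
- A convex function of the number of chosen items is used in [CF26] to produce facets of 0/1 polytopes with many distinct coefficients.
- Quadratic convergence of chord approximations is classical; see [R92].
- The exchanges in the Appendix resemble the rearrangements of [PR12].

Section 2 contains the lower bounds. Section 3 gives an upper bound for arbitrary knapsacks, which settles the case of two classes. Section 4 gives the stronger upper bound for one class, whose proof occupies the Appendix.

### Notation

Each item $i\in N$ has an integer weight $1\le W(i)\le b$, and $P$ is the convex hull of the 0/1 vectors with $\sum_i W(i)x_i\le b$. The set of unit items is $N_1=\{1,2,\dots,|N_1|\}$. The other items are *heavy*. We say that $P$ has *type $P^k$* if all heavy items are in class $k$, and *type $P^{u,v}$* if they are all in class $u$ or $v$. As in [We94], class indices are at most $b/2$.

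A *root* of a valid inequality is a 0/1 point of $P$ that satisfies it with equality. We write $c(S)=\sum_{i\in S}c_i$ and $\log=\log_2$. For a piecewise linear function $f$, we denote the right derivative by $f'$.

The variable bounds and the knapsack inequality have at most one level, so they hold on $Q_s(P)$. Both $P$ and $Q_s(P)$ are invariant under permutations of $N_1$.

## 2 A Construction for $P^k$ and $P^{u,v}$

The mechanism can be seen in a small instance.

**Example 2.1.** Let $b=100$. Take four unit items and seven heavy items $X,X',Y,Y',C^-,C^0,C^+$ with weights $20,24,30,26,42,47,52$.

The triples $\{X,Y,C^0\}$ and $\{X',Y',C^0\}$ both leave room for three unit items. The triples $\{X,Y',C^+\}$ and $\{X',Y,C^-\}$ leave room for two and four. Fill the room with the first unit items and average each pair of solutions. On $N_1$ this gives $(1,1,1,0)$ for the first pair and $(1,1,\frac12,\frac12)$ for the second.

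The two averages agree on $X,X',Y,Y'$. Hence the use of $C^0$ in place of $C^-$ and $C^+$ helps the unit items only if items 3 and 4 have different coefficients.

We let many copies of this configuration compete for the same item $C^0$. An inequality with few levels can profit from only a few of the copies.

Fix integers $R,\ell\ge1$ and put $q=R\ell$ and $\tau=2^{\ell+1}R$. Let $(t_j,\delta_j)$, $j=1,\dots,q$, be the pairs
$$\big((2R+2r-1)2^a,\;2^a\big),\qquad r=1,\dots,R,\quad a=0,\dots,\ell-1.$$
The intervals $[t_j-\delta_j,t_j+\delta_j]$ have disjoint interiors and cover $[2R,\tau]$. Define
$$f(t)=\sum_{j=1}^q\frac{2}{\delta_j}\min\{t,t_j\},\qquad t\in\mathbb R.$$
This function is concave and nondecreasing, with maximum $F=6\ell R^2$. For $t\le0$ we have $f(t)=pt$, where $2R\le p<4R$. Moreover,
$$p\tau\ge 2^{\ell+2}R^2\ge F,\qquad f(t_j-\delta_j)+f(t_j+\delta_j)=2f(t_j)-2. \tag{1}$$

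Let $G$ be a set of $4q+3$ items with the following data.

| item $i$ | $h_i$ | $e_i$ | $a_i$ |
|---|---|---|---|
| $X_j$ | 0 | $-2t_j$ | $-2f(t_j)$ |
| $X'_j$ | 1 | $-2t_j-\delta_j$ | $-f(t_j)-f(t_j+\delta_j)-1$ |
| $Y_j$ | 4 | $t_j$ | $f(t_j)$ |
| $Y'_j$ | 3 | $t_j+\delta_j$ | $f(t_j+\delta_j)+1$ |
| $C^-$ | 8 | 0 | 1 |
| $C^0$ | 9 | 0 | 0 |
| $C^+$ | 10 | 0 | 1 |

Put
$$o_i=15\tau h_i+e_i\in[-2\tau,150\tau],\qquad \bar a_i=5Fh_i+a_i\le51F.$$
The $o_i$ will be offsets of the weights. The *room* of a three-element set $S\subseteq G$ is
$$\rho(S)=195\tau-o(S)=15\tau\,(13-h(S))-e(S).$$
For each $j$ we single out four *special triples*. The two *even* ones, $\{X_j,Y_j,C^0\}$ and $\{X'_j,Y'_j,C^0\}$, have room $t_j$. The two *uneven* ones, $\{X_j,Y'_j,C^+\}$ and $\{X'_j,Y_j,C^-\}$, have rooms $t_j-\delta_j$ and $t_j+\delta_j$.

**Proposition 2.2.** Every three-element set $S\subseteq G$ satisfies $\bar a(S)+f(\rho(S))\le65F$. Equality holds for the even triples.

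**Proof.** We always have $a(S)\le3F+3\le4F$. If $h(S)\le12$, the left side is at most $60F+4F+F$.

If $h(S)=13+y$ with $y\ge1$, then $\rho(S)\le-15\tau y+6\tau\le-9\tau y$. By (1), the left side is at most $65F+5Fy+4F-9Fy\le65F$.

Let $h(S)=13$. We must show $a(S)+f(-e(S))\le0$. A triple without a $C$-item has $h\le12$, and one with at least two $C$-items has $h\ge17$. So $S$ has exactly one $C$-item, and its other two $h$-values sum to 3, 4 or 5. Therefore $S$ has one $X$-item and one $Y$-item.

By concavity,
$$f(\alpha+\alpha'-\xi)+f(\xi)\le f(\alpha)+f(\alpha')\qquad\text{if }\alpha\le\alpha'\text{ and }\xi\notin(\alpha,\alpha').$$
In each of the four possible cases this is the required inequality, with the following choices. The last line also uses (1).

| $S$ | $\alpha$ | $\alpha'$ | $\xi$ |
|---|---|---|---|
| $X_i,Y_j,C^0$ | $t_i$ | $t_i$ | $t_j$ |
| $X'_i,Y'_j,C^0$ | $t_i$ | $t_i+\delta_i$ | $t_j+\delta_j$ |
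| $X'_i,Y_j,C^-$ | $t_i$ | $t_i+\delta_i$ | $t_j$ |
| $X_i,Y'_j,C^+$ | $t_i-\delta_i$ | $t_i+\delta_i$ | $t_j+\delta_j$ |

The condition $\xi\notin(\alpha,\alpha')$ holds because the intervals $[t_j-\delta_j,t_j+\delta_j]$ have disjoint interiors. For $i=j$ we obtain equality. ∎

Consider a knapsack with $\varphi+\tau$ unit items, where $\varphi\ge0$, whose heavy items are those of $G$ and of a further set $D$. We call it a *host* with parameters $\varphi,\pi_0\in\mathbb Z$ if there is an integer vector $\pi$ on $G\cup D$ with the following properties.

- **(H1)** Every $T\subseteq G\cup D$ with $W(T)\le b$ satisfies $\pi(T)\le\pi_0$ and $\pi(T)+|T\cap G|\le\pi_0+3$.
- **(H2)** If such a set has $\pi(T)=\pi_0$, then $T=D\cup S$ for a three-element set $S\subseteq G$, and $b-W(T)=\varphi+\rho(S)$.
- **(H3)** Every special triple $S$ satisfies $W(D\cup S)\le b$ and $\pi(D\cup S)=\pi_0$.

**Proposition 2.3.** If $q\ge2s$, the polytope $P$ of a host satisfies
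$$\operatorname{gap}_s(P)\ge\frac1{2\gamma},\qquad\text{where }\gamma=(65+140\pi_0)F+p\varphi .$$

**Proof.** Set $\bar a_i=0$ for $i\in D$, and define
$$c_i=f(i-\varphi)-f(i-1-\varphi)\quad(i\in N_1),\qquad c_i=\bar a_i+140F\pi_i\quad(i\in G\cup D).$$
Any set of at most $w$ unit items has value at most $f(w-\varphi)+p\varphi$. The first $w$ unit items attain this value if $w\le\varphi+\tau$.

We first show that $c^Tx\le\gamma$ is valid. Let $T$ be the heavy part of a feasible solution and let $y=\pi_0-\pi(T)$. For $y=0$, validity follows from (H2) and Proposition 2.2. For $y\ge1$, (H1) bounds the value of the solution by
$$51F(3+y)+140F(\pi_0-y)+F+p\varphi\le\gamma.$$

Complete each special triple $S$ to a feasible solution by adding $D$ and the first $\varphi+\rho(S)$ unit items. For $J\subseteq\{1,\dots,q\}$, let $z^J\in P$ be the average of $2q$ of these solutions: the two even ones for each $j\in J$ and the two uneven ones for each $j\notin J$. The heavy coordinates of $z^J$ depend only on $|J|$. Write $z^*$ for the point with $J=\{1,\dots,q\}$. Then $c^Tz^*=\gamma$.

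Let $z$ agree with $z^*$ on $N_1$, and with the points $z^J$, $|J|=s$, on the heavy items. So $z$ arises from $z^*$ by moving mass $1-s/q$ from $C^0$ to $C^-$ and $C^+$ in equal parts. This does not change $\sum h_ix_i$, and by (H3) it does not change $\sum\pi_ix_i$. Hence
$$c^Tz=\gamma+1-s/q\ge\gamma+\tfrac12 .$$

It remains to show that $z\in Q_s(P)$. Let $d^Tx\le d_0$ be valid with at most $s$ levels. Replace its negative coefficients on $N_1$ by zero, and then sort its coefficients on $N_1$ in nonincreasing order. Both steps preserve validity. Neither decreases $d^Tz$, because $z$ is nonnegative and nonincreasing on $N_1$.

Now $d_i>d_{i+1}$ holds for at most $s$ pairs of consecutive unit items. So $d$ is nonconstant on at most $s$ of the disjoint blocks
$$\{\varphi+t_j-\delta_j+1,\dots,\varphi+t_j+\delta_j\},\qquad j=1,\dots,q.$$
Choose $J$ with $|J|=s$ containing the indices of these blocks. On each block with $j\notin J$, the vector $z^J-z$ equals $-1/(2q)$ on the first half and $1/(2q)$ on the second half. It vanishes everywhere else. Therefore $d^Tz=d^Tz^J\le d_0$. ∎

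From now on let $1\le\ell\le s$ and $R=\lceil2s/\ell\rceil$. Then $R\le\min\{2s,3s/\ell\}$, and so
$$q\ge2s,\qquad F\le54s^2/\ell,\qquad\tau\le4s\,2^\ell. \tag{2}$$

**Theorem 2.4.** Let $1\le u<v$ with $u+v\ge5$, and let $1\le\ell\le s$. There is a polytope $P$ of type $P^{u,v}$ with at most $4s2^\ell$ unit items such that
$$\operatorname{gap}_s(P)\ge10^{-5}\frac{\ell}{vs^2}.$$
If the items of either class are deleted, the remaining polytope is described by the variable bounds and one cardinality constraint.

**Proof.** Fix a rational $\omega\in(\frac1{v+1},\frac1v)$. Let $\varphi=0$ and $b=M+195\tau$, where $M$ is a sufficiently large integer for which the base weights below are integers. An item $i\in G$ weighs its base weight plus $o_i$, and an item of $D$ weighs its base weight. For a feasible set $T$ of heavy items, let $n_C$ count its $C$-items, $n_X$ its other items from $G$, and $n_D$ its items from $D$.

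*Case 1: $u\ge2$.* Let $|D|=u-2$. The $C$-items have base weight $\omega M$, and all other heavy items have base weight $(1-\omega)M/u$. Since $\omega<1/(u+1)$, these items lie in classes $v$ and $u$, respectively, for large $M$.

Thus $n_X+n_D\le u$. If equality holds, then $n_C\le1$, and otherwise $n_C\le3$. Take
$$\pi(T)=4n_X+5n_D+n_C,\qquad \pi_0=5u-1.$$
Then $\pi(T)\le\pi_0$, with equality exactly for $(n_X,n_D,n_C)=(2,u-2,1)$. Also $\pi(T)+|T\cap G|=5(n_X+n_D)+2n_C\le\pi_0+3$.

*Case 2: $u=1$, $v\ge4$.* Let $D=\emptyset$. The $C$-items have base weight $(1-2\omega)M$, and the other items of $G$ have base weight $\omega M$. Since $\omega<1/4$, these items lie in classes 1 and $v$ for large $M$.

Either $n_C=1$ and $n_X\le2$, or $n_C=0$ and $n_X\le v$. Take
$$\pi(T)=2v\,n_C+n_X,\qquad\pi_0=2v+2.$$
Then (H1) holds, and $\pi(T)=\pi_0$ exactly for $(n_X,n_C)=(2,1)$.

In both cases the base weights of a set with the tight counts sum to $M$. This gives (H2). It also gives (H3), since special triples have positive room. Finally, $\pi_0\le5v-1$, so $\gamma\le700vF$. Proposition 2.3 and (2) yield the bound.

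For $k\in\{u,v\}$, the base weight in class $k$ is a fixed fraction of $M$ smaller than $1/k$. So for large $M$, any set of at most $k$ items of class $k$ fits together with all unit items. This proves the last assertion. ∎

With a single class $k$, every set of $k$ heavy items is feasible. Triples of negative room can then be penalized only through additional unit items. These increase $\gamma$ and limit the useful values of $\ell$.

**Theorem 2.5.** For $k\ge3$ and $s\ge1$ there is a polytope $P$ of type $P^k$ with
$$\operatorname{gap}_s(P)\ge10^{-5}\,\frac{\min\{s,\lfloor\log k\rfloor\}}{ks^2}.$$

**Proof.** Let $\ell=\min\{s,\lfloor\log k\rfloor\}$, $\beta=153(k+1)\tau$, $b=k\beta$ and $\varphi=255\tau$. Let $D$ consist of $k-3$ items of weight $\beta$, and put $W(i)=\beta-150\tau+o_i$ for $i\in G$. All these weights lie in $(\beta-153\tau,\beta]$, which is class $k$.

Let $\pi$ equal 1 on $G$ and 2 on $D$, and let $\pi_0=2k-3$. A set $T$ of heavy items is feasible if and only if $|T|\le k$. We have $\pi(T)=|T|+|T\cap D|$ and $\pi(T)+|T\cap G|=2|T|$. Every three-element set $S\subseteq G$ satisfies
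$$b-W(D\cup S)=450\tau-o(S)=\varphi+\rho(S).$$
So (H1)–(H3) hold. Since $2^\ell\le k$, we have $p\varphi\le2040\,kR^2\le340\,kF$, and hence $\gamma\le620\,kF$. Apply Proposition 2.3 and (2). ∎

## 3 An Upper Bound for the General Case

To prove $\operatorname{gap}_s(P)\le\varepsilon$, it suffices to show $c^Tz\le(1+\varepsilon)\gamma$ for all $z\in Q_s(P)$ and all facet defining inequalities $c^Tx\le\gamma$ with at least two levels. Fix such an inequality. Since $P$ is full-dimensional and down-monotone, $c\ge0$ and $\gamma>0$.

Let $m=|N_1|$ and number the unit items so that $c_1\ge\dots\ge c_m$. By symmetry we may assume $z_1\ge\dots\ge z_m$. From here on, $f$ denotes the concave function that interpolates $f(i)=c_1+\dots+c_i$ linearly on $[0,m]$ and is constant beyond $m$.

Our inequality is not a multiple of the knapsack inequality, so it has a root with unused capacity. This root contains every unit item with a positive coefficient. In particular, $f(m)\le\gamma$.

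Any concave nondecreasing function $g$ with $g(0)=0$ defines coefficients $c^g_i=g(i)-g(i-1)$ on $N_1$. A set of at most $t$ unit items has $c^g$-value at most $g(t)$. If $g$ has $n$ linear pieces on $[0,m]$, then $c^g$ has at most $2n$ levels. With $z_{m+1}:=0$ in this formula only,
$$\sum_{i=1}^m c^g_iz_i=\sum_{i=1}^m g(i)\,(z_i-z_{i+1}). \tag{3}$$
The multipliers $z_i-z_{i+1}$ are nonnegative and sum to at most 1.

Suppose that $f-\eta\le g\le f$ at $1,\dots,m$ and that $c^g$ has at most $s$ levels. Replacing $c$ by $c^g$ on $N_1$ keeps the inequality valid, so (3) gives
$$c^Tz\le\gamma+\eta. \tag{4}$$

**Proposition 3.1.** Let $f$ be concave, nondecreasing and piecewise linear on $[a,a']$. Let $\sigma>0$ and let $n\ge1$ be an integer. There are at most $2n-2$ interior points such that the linear interpolant $g$ of $f$ at these points and at $a,a'$ satisfies
$$0\le f-g\le\big(f(a')-f(a)+\sigma f'(a)\big)\,\frac{\min\{n,\ \ln(1+(a'-a)/\sigma)\}}{n^2}.$$
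The bound remains true if further interpolation points are added.

**Proof.** Translate the argument so that $a=\sigma$. Let $\kappa_t$ be the drop in slope at a breakpoint $t\in(a,a')$. Summation by parts gives
$$\sum_t t\kappa_t\le K:=f(a')-f(a)+af'(a).$$
Choose at most $n-1$ points so that each open interval between consecutive points carries at most $K/n$ of this sum. Add the points $a(a'/a)^{i/n}$ for $0<i<n$.

On a resulting interval $[x,y]$, the function $f$ is an affine function plus $\sum_{x<t<y}\kappa_t\min\{\cdot,t\}$. The function $\min\{\cdot,t\}$ exceeds its chord by at most $t-x\le t(1-x/y)$. Since $1-x/y\le\min\{1,\frac1n\ln(a'/a)\}$, the bound follows. Further interpolation points can only raise $g$. ∎

**Proposition 3.2.** Every knapsack polytope $P$ satisfies $\operatorname{gap}_s(P)\le1/s$. If $P$ has $m$ unit items and $n=\lfloor s/5\rfloor$ satisfies $1\le n<m$, then also $\operatorname{gap}_s(P)\le\ln(m/n)/n^2$.

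**Proof.** For $j=0,\dots,s$, let $i_j$ be the least nonnegative integer with $f(i_j)\ge jf(m)/s$. Let $g$ interpolate $f$ at these integers and be constant after $i_s$. Then $c^g$ has at most $s$ levels, and $0\le f-g\le f(m)/s\le\gamma/s$ at all integers. Now (4) gives the first bound.

For the second bound, let $g=f$ on $[0,n]$, and apply Proposition 3.1 to $[n,m]$ with $\sigma=n$. Then $c^g$ has at most $n+4n\le s$ levels. Concavity gives $f(m)-f(n)+nf'(n)\le f(m)\le\gamma$, so (4) applies again. ∎

**Theorem 3.3.** Fix $1\le u<v$ with $u+v\ge5$. For $m\ge8s$, the supremum of $\operatorname{gap}_s(P)$ over the polytopes of type $P^{u,v}$ with at most $m$ unit items is
$$\Theta\!\left(\frac{\min\{s,\log(m/s)\}}{s^2}\right).$$
The same holds for the supremum over all knapsack polytopes with at most $m$ unit items.

**Proof.** If $|N_1|\le s$, the gap is zero. Otherwise the upper bound follows from Proposition 3.2, whose first part suffices for $s<5$. For the lower bound, use Theorem 2.4 with $\ell=\min\{s,\lfloor\log(m/(4s))\rfloor\}$. Since $m\ge 8s$, we have $\lfloor\log(m/(4s))\rfloor\ge\frac14\log(m/s)$. ∎

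## 4 The Polytopes $P^k$

The factor $\log(m/s)$ counts the doublings of the argument over which $f$ must be approximated. For a single class this factor can be replaced by $\log k$, however many unit items there are.

We interpolate $f$ only on an initial interval. Beyond that interval we replace $f$ by a random function with few pieces and mean $f$, and we recompute the coefficients of some heavy items. The given facet is then nearly dominated by an average of valid inequalities with few levels.

**Proposition 4.1.** Let $P$ have type $P^k$ with $k\ge3$, and let $n\ge3$ be an integer. Then
$$\operatorname{gap}_{48n}(P)\le\frac{2\min\{n,\ln(2k+1)\}+9}{kn^2}.$$

**Proof.** See the Appendix. ∎

**Theorem 4.2.** For $k\ge3$ and $s\ge1$, the supremum of $\operatorname{gap}_s(P)$ over the polytopes of type $P^k$ is
$$\Theta\!\left(\frac{\min\{s,\log k\}}{ks^2}\right),$$
with constants independent of $k$ and $s$.

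**Proof.** The lower bound is Theorem 2.5. For $s\ge144$, the upper bound follows from Proposition 4.1 with $n=\lfloor s/48\rfloor$.

For $s<144$ we use the linear relaxation. Let $U$ be its value for a nonnegative objective. In the greedy solution, the fractional item, if there is one, has profit at most $U/b$ per unit of weight and weight at most $b/k$. Dropping it loses at most $U/k$. Hence $\operatorname{gap}_s(P)\le1/(k-1)$, which suffices. ∎

**Corollary 4.3.** Let the number of unit items be unrestricted. As $\varepsilon\to0$, the least number of levels that guarantees a gap of at most $\varepsilon$ is

(i) $\Theta(\varepsilon^{-1/2})$ for type $P^k$, for every fixed $k\ge3$;

(ii) $\Theta(\varepsilon^{-1})$ for type $P^{u,v}$, for every fixed pair $u<v$ with $u+v\ge5$.

## Conclusions

A single coefficient on the unit items is enough for $P^1$ and $P^2$. From $P^3$ on, any bounded number of coefficients leaves a constant gap, whatever is done with the heavy items.

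For $u+v\ge5$, Theorem 2.4 limits any procedure that merges descriptions of $P^u$ and $P^v$. Its input may consist of variable bounds and two cardinality constraints, while its output needs $\Omega(1/\varepsilon)$ levels to reach accuracy $\varepsilon$. In particular, lifting the heavy items of one class into inequalities with boundedly many levels cannot suffice.

We have determined orders of growth only, and the constants in the lower bounds are small. Theorem 2.4 does not cover the pairs $(1,2)$ and $(1,3)$. For $(1,3)$ our results place the worst-case gap between $\Omega(s^{-2})$ and $1/s$.

## Appendix

**Proof of Proposition 4.1.** Let $c$, $\gamma$, $m$, $f$ and $z\in Q_{48n}(P)$ be as at the beginning of Section 3. The symbols of Section 2 are not used here.

Add $k$ dummy items with weight 0 and coefficient 0, and let $H$ be the set of heavy and dummy items. Put $\beta=b/k$, and call $d_i=\beta-W(i)\in[0,\beta]$ the *deficit* of $i\in H$. After padding with dummies, the feasible sets of heavy items are the $k$-subsets $S\subseteq H$, and $S$ leaves capacity $d(S)$. Hence
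$$c(S)+f(d(S))\le\gamma\qquad\text{for all $k$-subsets }S\subseteq H. \tag{5}$$

**Step 1: A reference root.** Let $\lambda=c_1>0$. Since the facet is not defined by $x_1\le1$, some root omits item 1. This root uses the whole capacity, and all its unit items have coefficient $\lambda$. Otherwise we could improve it by inserting item 1 or by swapping it in. Let $S_0$ be its padded heavy part and put $t_0=d(S_0)$. Then
$$f(t)=\lambda t\ \text{ on }[0,t_0+1],\qquad c(S_0)+\lambda t_0=\gamma .$$

An *exchange* for a $k$-subset $S$ is a pair $i\in S\setminus S_0$, $e\in S_0\setminus S$ with
$$0<\Delta:=d_i-d_e<d(S)-t_0 .$$
Put $S'=S-i+e$ and $S''=S_0-e+i$. Both $d(S')$ and $d(S'')$ lie strictly between $t_0$ and $d(S)$, and their sum is $t_0+d(S)$. If $V(T)=\tilde c(T)+g(d(T))$ for some vector $\tilde c$ and some concave piecewise linear $g$, then
$$V(S')+V(S'')-V(S)-V(S_0)=\int_0^\Delta\big(g'(t_0+x)-g'(d(S')+x)\big)\,dx, \tag{6}$$
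and the integrand is nonnegative.

**Step 2: The number $E=f(m)-f(t_0)$ is at most $\gamma/k$.** Let $S_1$ be the padded heavy part of a root with unused capacity. Then $f$ is constant from $d(S_1)-1$ on. So $d(S_1)>t_0$, and $f$ is not affine on $[t_0,d(S_1)]$.

Suppose $d(S_1)>t_0+\beta$. Some $i\in S_1\setminus S_0$ and $e\in S_0\setminus S_1$ have $d_i>d_e$, and they form an exchange. A concave function that is not affine on an interval lies strictly above its chord in the interior. So one of $S',S''$ violates (5), a contradiction.

Consequently $E=f(t_0+\beta)-f(t_0)$. Replacing a heavy item $i\in S_0$ by a dummy, and using (5) and concavity, we get
$$c_i\ge f(t_0+W(i))-f(t_0)\ge W(i)E/\beta .$$
Also $\lambda\ge E/\beta$. Summing gives $\gamma\ge(W(S_0)+t_0)E/\beta=kE$.

**Step 3: Items of large deficit.** Call $i\in H$ *deep* if $d_i>2t_0$. No item of $S_0$ is deep. If there are no deep items, everything below that refers to them is omitted. For $r\in[0,t_0]$ let
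$$\Psi(r)=\max\{c_i+f(d_i+r)\mid i\text{ deep}\},$$
and let $\theta(r)$ be the smallest deficit of a maximizer.

The function $\theta$ is nonincreasing. Indeed, when $r$ grows, concavity shows that the term of an item with smaller deficit grows at least as much as that of an item with larger deficit. So $\theta$ is a step function, and
$$\Psi'(r)=f'(\theta(r)+r)$$
with finitely many exceptions.

A $(k-1)$-subset $T\subseteq H$ with $d(T)\le t_0$ contains no deep item. By (5) it satisfies
$$c(T)+\Psi(d(T))\le\gamma. \tag{7}$$

Put $\mu=f'(2t_0)$ and $h=t_0/n$. Concavity gives $\mu t_0\le E$.

**Step 4: A random function $g$.** We mark the following *cut points*:

- $0,\ t_0,\ 2t_0,\ 3t_0$ and $m$;
- if $t_0>0$, the points of Proposition 3.1 for $[t_0,3t_0]$ with $\sigma=t_0/k$;
- for $j=0,\dots,n-1$, the least $t\ge2t_0$ with $f'(t)\le j\mu/n$;
- for $j=0,\dots,n$, the points $y_j-h,\ y_j,\ y_j+h$, where $y_j=\theta(jh)+jh$.

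These are at most $6n+6$ points. They divide $[0,\infty)$ into at most $8n$ bounded *cells* and one unbounded cell. Inside any cell to the right of $2t_0$, the slopes of $f$ differ by at most $\mu/n$.

On each cell contained in $[0,3t_0]$, let $g$ be the chord of $f$. On the unbounded cell let $g=f$.

On any other cell, write $f$ as an affine function plus $\sum_t\kappa_t\min\{\cdot,t\}$, where $t$ ranges over the interior breakpoints. The vectors $\tilde\kappa\ge0$ with
$$\sum_t\tilde\kappa_t=\sum_t\kappa_t,\qquad\sum_t t\tilde\kappa_t=\sum_t t\kappa_t$$
form a polytope whose vertices have at most two nonzero entries. Choose a random vertex with expectation $\kappa$, and define $g$ on the cell by substituting it for $\kappa$.

The function $g$ has the following properties.

- **(G1)** It equals $f$ at every cut point. On each cell its slopes lie between the extreme slopes of $f$ on that cell. Hence $g$ is concave and nondecreasing, $g(0)=0$, and $g\le f(m)$.
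- **(G2)** It has at most $24n$ linear pieces on $[0,m]$, so $c^g$ has at most $48n$ levels.
- **(G3)** We have $g\le f$ on $[0,3t_0]$, and $f-\eta\le\mathbb Eg\le f$ everywhere, where
$$\eta=\frac{2\gamma\min\{n,\ln(2k+1)\}}{kn^2}.$$

The last bound follows from Proposition 3.1, since $E\le\gamma/k$ and $\lambda t_0/k\le\gamma/k$.

**Step 5: New coefficients.** Put $\tilde c_i=c_i$ if $i\in H$ is not deep, and
$$\tilde c_i=\min_{0\le r\le t_0}\big(\Psi(r)-g(d_i+r)\big)$$
if $i$ is deep. Let $\zeta=3h\mu/n=3\mu t_0/n^2$. We claim that
$$\mathbb E\,\tilde c_i\ge c_i-\zeta\qquad\text{for every deep item }i. \tag{8}$$

Fix $i$. Choose $r^*\in[0,t_0]$, independently of $g$, such that $\theta\ge d_i$ to the left of $r^*$ and $\theta\le d_i$ to the right of $r^*$. It suffices to prove
$$\Psi(r)-g(d_i+r)\ge\Psi(r^*)-g(d_i+r^*)-\zeta\qquad\text{for all }r\in[0,t_0]. \tag{9}$$
Indeed, by (G3) the expectation of the right side is at least $\Psi(r^*)-f(d_i+r^*)-\zeta\ge c_i-\zeta$. For $t_0=0$, (9) is trivial, so let $t_0>0$.

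*Case 1: $r>r^*$.* Here (9) says that
$$\int_{r^*}^{r}\big(g'(d_i+x)-f'(\theta(x)+x)\big)\,dx\le\zeta .$$
Since $\theta(x)\le d_i$, the integrand is at most $g'(d_i+x)-f'(d_i+x)$. This difference is at most $\mu/n$, because $d_i>2t_0$. It vanishes on the unbounded cell, and by (G1) its integral over a whole bounded cell is zero.

So only the bounded cells that are partly covered by $[d_i+r^*,d_i+r]$ can contribute, and there are at most two. A cell of length at most $h$ contributes at most $h\mu/n$. The values $x\le r^*+h$ contribute at most $h\mu/n$ altogether.

It remains to consider $x>r^*+h$ with $d_i+x$ in the interior of a cell longer than $h$. Let $j=\lfloor x/h\rfloor$. Then $r^*<jh\le x$, which gives
$$y_j\le d_i+x,\qquad\theta(x)+x<y_j+h .$$
Both $y_j$ and $y_j+h$ are cut points and the cell is longer than $h$, so $d_i+x>y_j+h$. Thus a cut point separates $\theta(x)+x$ from $d_i+x$. By (G1) the integrand is nonpositive. The integral is therefore at most $3h\mu/n=\zeta$.

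*Case 2: $r<r^*$.* Here (9) says that
$$\int_{r}^{r^*}\big(f'(\theta(x)+x)-g'(d_i+x)\big)\,dx\le\zeta .$$
The integrand is at most $f'(d_i+x)-g'(d_i+x)$. The unbounded cell, whole cells, cells of length at most $h$, and the values $x\ge r^*-h$ are handled as in Case 1.

For the remaining $x$, let $j=\lceil x/h\rceil$. Then $x\le jh<r^*$, so $d_i+x\le y_j$ and $\theta(x)+x>y_j-h$. As $d_i+x$ is interior to a cell longer than $h$, we get $d_i+x<y_j-h$. Again the integrand is nonpositive. This proves (9) and hence (8).

**Step 6: Validity.** Let $V(S)=\tilde c(S)+g(d(S))$, and note that $V(S_0)=\gamma$. We show by induction on $d(S)$ that $V(S)\le\gamma$ for every $k$-subset $S$.

If $S$ has no deep item and $d(S)\le3t_0$, this follows from (5) and (G3). If $S$ has a deep item $i$ with $d(S-i)\le t_0$, it follows from (7) and the definition of $\tilde c_i$.

In the other two cases $S$ has an exchange.

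- Suppose $S$ has a deep item $i$ with $d(S-i)>t_0$. For any $e\in S_0\setminus S$ we have $0<d_i-d_e\le d_i<d(S)-t_0$.
- Suppose $S$ has no deep item and $d(S)>3t_0$. Some $i\in S\setminus S_0$ and $e\in S_0\setminus S$ have $d_i>d_e$, and then $d_i-d_e\le2t_0<d(S)-t_0$.

By (6) and induction, $V(S)\le V(S')+V(S'')-\gamma\le\gamma$.

**Step 7: Compensating the loss in (8).** Let $\hat c$ arise from $\tilde c$ by adding $\zeta$ to the coefficient of each deep item, and let $\hat V(S)=\hat c(S)+g(d(S))$. We show that
$$\hat V(S)\le\gamma+9E/n^2\qquad\text{for all $k$-subsets }S. \tag{10}$$
We may assume $\zeta>0$. Among the maximizers of $\hat V$, choose $S$ with the least number $\nu$ of deep items. By Step 6, $\hat V(S)\le\gamma+\nu\zeta$. It therefore suffices to prove $\nu\mu t_0\le3E$. For $\nu\le1$ this follows from $\mu t_0\le E$.

Let $\nu\ge2$. A deep item $i\in S$ and any $e\in S_0\setminus S$ form an exchange with $\Delta>t_0$ and $d(S')>2(\nu-1)t_0$. The set $S'$ has fewer deep items than $S$, so $\hat V(S')<\hat V(S)$. The set $S''$ has one deep item, so $\hat V(S'')\le\gamma+\zeta$.

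Since $g'\ge\mu$ on $[t_0,2t_0)$, identity (6) for $\hat V$ gives
$$t_0\big(\mu-g'(d(S'))\big)<\zeta\le\mu t_0/3 .$$
Hence $g'(d(S'))>2\mu/3$. By concavity and (G1),
$$E\ge g(d(S'))-g(t_0)\ge(2\nu-3)\,t_0\cdot\tfrac23\mu\ge\tfrac13\nu\mu t_0 .$$
This proves (10).

**Step 8: Conclusion.** All dummies have the same coefficient in $\hat c$; call it $\hat c_0$. By (10), the inequality
$$\sum_{i\in N_1}c^g_ix_i+\sum_{i\in N\setminus N_1}\hat c_ix_i+\hat c_0\Big(k-\sum_{i\in N\setminus N_1}x_i\Big)\le\gamma+\frac{9E}{n^2}$$
is valid for $P$ for every outcome of $g$. By (G2) it holds at $z$.

The bracket is nonnegative at $z$, because the cardinality constraint on the heavy items is valid and has no levels. By (8), $\mathbb E\,\hat c_i\ge c_i$ for all heavy items and $\mathbb E\,\hat c_0\ge0$. Taking expectations and using (3), (G3) and Step 2, we obtain
$$c^Tz\le\gamma+\eta+\frac{9E}{n^2}\le\gamma\left(1+\frac{2\min\{n,\ln(2k+1)\}+9}{kn^2}\right).\qquad∎$$
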